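\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{Blackwell Optimality Without Communication:\\
Which MDPs Can Be Certified, and at What Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
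Boone and Tuynman proved that, in a communicating Markov decision process (MDP), an optimal policy of any order can be identified in finite time exactly when the Bellman optimal policy is unique. We remove the communication assumption and make the result quantitative. We first show that every algorithm that identifies gain optimal policies with confidence $1-\delta$ already identifies Blackwell optimal policies with the same confidence. We then characterize, among all finite MDPs, those on which such an algorithm can stop, both with a generative model and along a single trajectory. With a generative model, a new family appears, whose optimal policy has two recurrent classes, while three classes always make the task impossible. Finally, in both protocols, we find the exact coefficient of $\log(1/\delta)$ in the optimal sample complexity of every instance. It does not depend on the order of optimality, and a single algorithm attains it.
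\end{abstract}

\section{INTRODUCTION}

An agent stands in front of two doors, each leading to a room that it will never leave. The first room pays $3/4$ per step and the second pays $1/2$ (Figure~\ref{fig}). The agent knows none of this, but it may simulate any state-action pair as often as it likes. It must certify that the first door is the right one.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,main/.style={draw,circle}]
\node[main] (0) at (0,0) {$s_0$};
\node[main] (1) at (-2.2,1.2) {$s_1$};
\node[main] (2) at (0,1.5) {$s_2$};
\node[main,dashed] (3) at (2.2,1.2) {$s_3$};
\draw[->] (0) -- (1);
\draw[->] (0) -- (2);
\draw[->,dashed] (0) -- (3);
\draw[->] (1) to[loop above] node{$3/4$} (1);
\draw[->] (2) to[loop above] node{$1/2$} (2);
\draw[->,dashed] (3) to[loop above] node{$1/4$} (3);
\end{tikzpicture}
\caption{The model with two doors, and the model with three (dashed). Each arrow is an action. Loops carry their mean reward, and doors pay nothing.}
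\label{fig}
\end{figure}

No finite sample shows that a room is really closed, since it could leak with a tiny probability. With two rooms this does no harm. If one room leaks into the other, both doors have the same long-run reward, and the first one collects more on the way.

Now add a third door, to a room that pays only $1/4$. The optimal choice is the same, and the Bellman optimal policy is still unique. But the first room might now leak into the third, and then the second door would be the best. Adding a clearly bad option has made certification impossible.

Which MDPs, then, allow a certificate of optimality, and how many samples does one take?

\citet{BT} answered the first question for communicating MDPs and raised the second in their conclusion. The example shows that their criterion does not extend to other MDPs. In this paper we answer the first question for all finite MDPs, and we give the exact coefficient of $\log(1/\delta)$ for the second.

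\section{PRELIMINARIES}

\subsection{Models and Orders of Optimality}

Fix a finite state space $\cS$, finite action sets $\cA(s)$ and the corresponding set of pairs $\cZ$. A model $M=(\nu,p)$ gives each pair $z$ a reward law $\nu(z)$ on $[0,1]$, with mean $r(z)$, and a next-state law $p(z)$. We write $M(z):=\nu(z)\otimes p(z)$ and
\[
d(M,M'):=\max_{z}\max\{|r(z)-r'(z)|,\ \|p(z)-p'(z)\|_1\}.
\]
The class of \emph{all} models is $\cM$. A model is \textbf{positive} if all its transition probabilities are positive. A set of states is \textbf{closed} if it is nonempty and no action can leave it. A model is \textbf{communicating} if $\cS$ is its only closed set. Its optimal gain is then constant.

Let $\Pi$ be the set of deterministic stationary policies. We assume $|\Pi|\ge2$, as there is nothing to identify otherwise. A policy $\pi$ has gain $g^\pi=h^\pi_{-1}$ and bias $h^\pi=h^\pi_0$. For $n\ge1$, $h^\pi_n$ is its bias for the reward $-h^\pi_{n-1}$. The set $\Pi^\star_n(M)$ consists of the policies for which $(h^\pi_{-1},\dots,h^\pi_n)$ is lexicographically maximal at every state. These sets decrease from the \textbf{gain optimal} policies $\Pi^\star_{-1}(M)$ to the \textbf{Blackwell optimal} policies $\Pi^\star_\infty(M)\ne\emptyset$. The gaps of $\pi$ at $z=(s,a)$ are
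\[
\Delta^\pi_{-1}(z):=g^\pi(s)-p(z)g^\pi,\qquad
\Delta^\pi_0(z):=g^\pi(s)+h^\pi(s)-r(z)-p(z)h^\pi .
\]
The policy is \textbf{Bellman optimal} if $(\Delta^\pi_{-1}(z),\Delta^\pi_0(z))$ is lexicographically nonnegative for all $z$. It is \textbf{unichain} if it has a single recurrent class. If $a\neq\pi(s)$, we call $z$ a \textbf{deviation} from $\pi$, and $\pi_z$ denotes the policy that plays $a$ at $s$ and follows $\pi$ elsewhere.

We use three standard facts \citep[Chapters 6 and 8--10]{Put}.
\begin{itemize}
\item[(F1)] If $\pi$ is gain optimal, then $\Delta^\pi_{-1}\ge0$.
\item[(F2)] In a positive model, $g^{\pi'}=g^\pi-\sum_s\mu'(s)\Delta_0^\pi(s,\pi'(s))$, where $\mu'>0$ is the stationary law of $\pi'$. So $\pi$ is gain optimal if and only if $\Delta_0^\pi\ge0$. It is the only gain optimal policy if $\Delta_0^\pi>0$ on all deviations.
\item[(F3)] The discounted value $v^\pi_\gamma$ is rational in $\gamma$ and equals $g^\pi/(1-\gamma)+h^\pi+o(1)$ as $\gamma\to1$. A policy is $\gamma$-optimal if and only if $v^\pi_\gamma(s)\ge r(z)+\gamma p(z)v^\pi_\gamma$ for all $z=(s,a)$. For $\gamma$ close enough to $1$, the $\gamma$-optimal policies are exactly the Blackwell optimal ones.
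\end{itemize}

\subsection{Identification Protocols}

At step $t$ the learner picks a pair $Z_t$ and observes a reward and a next state $(R_t,Y_t)\sim M(Z_t)$. With a \textbf{generative model}, $Z_t$ is unrestricted. \textbf{Along a trajectory}, which is the protocol of \citet{BT}, the state of $Z_t$ must be $Y_{t-1}$, where $Y_0=s_0$ is fixed. After $t$ steps, $N_t(z)$ is the number of plays of $z$ and $\hat M_t$ is the empirical model (arbitrary at unplayed pairs).

An algorithm consists of a possibly randomized sampling rule, recommendations $\hat\pi_t$ and a stopping time $\tau$. It is \textbf{$\delta$-PC} for $\Pi^\star_n$ on a class of models if $\PP_M(\tau<\infty,\ \hat\pi_\tau\notin\Pi^\star_n(M))\le\delta$ for all $M$ in the class.

\begin{definition}\label{def:nd}
A model $M$ is \textbf{non-degenerate} for $\Pi^\star_n$ if there are a sampling rule, recommendations and stopping times $(\tau_\delta)$ such that, for every $\delta\in(0,1)$, the algorithm stopped at $\tau_\delta$ is $\delta$-PC for $\Pi^\star_n$ on $\cM$ and $\PP_M(\tau_\delta<\infty)=1$.
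\end{definition}

\citet{BT} require correctness on communicating models only. They also require \emph{consistency}, meaning that $\PP_M(\hat\pi_t\notin\Pi^\star_n(M))\to0$ on the whole class. A single trajectory cannot in general be consistent on $\cM$, since it sees only one room of Figure~\ref{fig}. Our results nevertheless cover their definition. The negative results use only correctness on positive models. The algorithm of Section~\ref{sec:stop} is consistent on communicating models along a trajectory, and on all of $\cM$ with a generative model.

We will often use the following comparison of likelihoods. Let $\cY\subseteq\cZ$ and $c\in[0,1]$. Suppose that $M'(z)\ge cM(z)$ as measures for $z\in\cY$, and that $M'(z)=M(z)$ for the other pairs. Let $D$ be an event determined by the first $T$ steps, on which at most $m$ of those steps play a pair of $\cY$. Then, with $0^0=1$,
\begin{equation}\label{eq:dom}
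\PP_{M'}(D)\ge c^m\,\PP_M(D).
\end{equation}

\subsection{Related Works}

The closest work is that of \citet{BT}, which follows the study of deterministic MDPs by \citet{BG}. We take three ideas from it: that stopping requires a policy that is optimal on a neighborhood, that ergodic perturbations expose ties, and that one can stop by comparing a confidence radius with the radius of that neighborhood. Their radius applies to unichain policies. With several recurrent classes, small perturbations can merge classes and make the bias unbounded. Such singular perturbations are classically analyzed along a given direction \citep{AFH}, whereas we need all directions at once. Undetectable leaks are also behind the worst-case impossibility results of \citet{Alur} and \citet{Yang} for temporal logic objectives.

The max-min form of our sample complexity and the likelihood ratio stopping rule come from \citet{Che} and \citet{GK}. \citet{AP} and \citet{AGP} brought them to discounted MDPs. The latter introduced the flow constraints for a single trajectory, and both algorithms attain a relaxation of the lower bound. \citet{KJ} attain the exact constant for finite-horizon episodic MDPs. For average reward, recent work concerns $\eps$-optimal gain, with bounds in terms of the diameter or the bias span \citep{TDK,Wang,ZC}. It does not address exact identification. Finally, reaching Blackwell optimality through discounting goes back to \citet{Bla}; see also \citet{GP}.

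\subsection{Contributions}

We strengthen the main theorem of \citet{BT} in three ways, stated in Section~\ref{sec:main}. They show that all orders of optimality have the same non-degenerate models, and we show that they have the same correct \emph{algorithms} (Theorem~\ref{th:collapse}). They treat communicating models, and we treat all finite models, in both protocols (Theorem~\ref{th:char}). They show that stopping is possible, and we find its optimal asymptotic cost (Theorem~\ref{th:cost}).

Section~\ref{sec:neg} proves that the conditions of Theorem~\ref{th:char} are necessary, and Section~\ref{sec:pos} that they are sufficient. The two longer proofs are in the appendix.

\section{CORRECT ALGORITHMS AND NON-DEGENERATE MODELS}\label{sec:main}

\subsection{One Notion of Correctness for All Orders}

Let $u$ be the uniform law on $\cS$, and let $M^\gamma:=(\nu,\gamma p+(1-\gamma)u)$ for $\gamma<1$. This model is positive. The classical correspondence between restarting and discounting gives the following.

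\begin{lemma}\label{lem:restart}
For every $M\in\cM$ and all $\gamma$ close enough to $1$, we have $\Pi^\star_{-1}(M^\gamma)=\Pi^\star_\infty(M)$.
\end{lemma}

\begin{proof}
Let $v=v^\pi_\gamma(M)$. For $z=(s,\pi(s))$ we have $(1-\gamma)uv+v(s)=r(z)+(\gamma p(z)+(1-\gamma)u)v$. So in $M^\gamma$ the gain of $\pi$ is $(1-\gamma)uv$, and its bias is $v$ up to a constant. Hence $\Delta^\pi_0(z;M^\gamma)=v(s)-r(z)-\gamma p(z)v$ for all $z=(s,a)$. We conclude by (F2) and (F3).
\end{proof}

\begin{theorem}[Collapse of algorithms]\label{th:collapse}
In either protocol, an algorithm that is $\delta$-PC for $\Pi^\star_{-1}$ on positive models is $\delta$-PC for $\Pi^\star_\infty$ on $\cM$.
\end{theorem}

\begin{proof}
Let $D=\{\tau\le T,\ \hat\pi_\tau\notin\Pi^\star_\infty(M)\}$. For $\gamma$ close to $1$, \eqref{eq:dom} and Lemma~\ref{lem:restart} give $\gamma^T\PP_M(D)\le\PP_{M^\gamma}(D)\le\delta$. Let $\gamma\to1$, then $T\to\infty$.
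\end{proof}

Thus Blackwell optimality requires no more samples than gain optimality, on any instance and at any confidence level. From now on we say ``$\delta$-PC'' and ``non-degenerate'' without naming an order.

\subsection{Non-Degeneracy Without Communication}

\begin{definition}[Strict policies]\label{def:strict}
A policy $\pi$ is \textbf{strict} in $M$ if it is of one of two types.
\begin{itemize}
\item[(I)] It is unichain, and $\Delta_0^\pi(z)>0$ for every deviation $z$.
\item[(II)] It has exactly two recurrent classes $C_+$ and $C_-$, with gains $g_+>g_-$, and every deviation $z=(s,a)$ satisfies one of the following:
\begin{itemize}
\item[(a)] $\Delta^\pi_{-1}(z)>0$;
\item[(b)] $\Delta^\pi_{-1}(z)=0$, $s\in C_+$ and $g^{\pi_z}(s)<g_-$.
\end{itemize}
\end{itemize}
\end{definition}

Condition (b) says that any other way of cycling through the good class must be worse than the \emph{bad} class, into which $\pi$ might leak. For instance, the model with two doors has a policy of type II. If we add a second loop of reward $x$ at $s_1$, it keeps one if and only if $x<1/2$.

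\begin{definition}
A model is \textbf{almost communicating} if it is communicating on some closed set $K$, every state outside $K$ has a single action, and the chain started at $s_0$ almost surely visits all states outside $K$ and then enters $K$. Communicating models are the case $K=\cS$.
\end{definition}

\noindent\fbox{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule}{%
\begin{theorem}[Non-degeneracy of arbitrary MDPs]\label{th:char}
Let $M$ be any finite MDP and let $-1\le n\le\infty$.
\begin{enumerate}
\item With a generative model, $M$ is non-degenerate for $\Pi^\star_n$ if and only if it has a strict policy.
\item Along a trajectory, $M$ is non-degenerate for $\Pi^\star_n$ if and only if it is almost communicating and has a strict policy of type I.
\end{enumerate}
\end{theorem}}}

\medskip
A communicating model has a strict policy exactly when its Bellman optimal policy is unique, and this policy is of type I (Corollary~\ref{cor:comm}). So the theorem of \citet{BT} is the case $K=\cS$ of the second statement.

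\subsection{The Cost of a Certificate}

For $w\in\mathbb R_+^{\cZ}$, with the convention $0\cdot\infty=0$, let
\begin{equation}\label{eq:I}
I_\pi(M,w):=\inf_{\substack{M'\text{ positive}\\ \pi\notin\Pi^\star_{-1}(M')}}\ \sum_z w_z\,\KL(M(z)\|M'(z)),
\qquad I(M,w):=\max_{\pi}I_\pi(M,w).
\end{equation}
Let $\Sigma$ be the probability simplex on $\cZ$. With a generative model, set $\Omega(M):=\Sigma$. Along a trajectory, let $\Omega(M)$ be the set of $w\in\Sigma$ with $\sum_aw_{s,a}=\sum_zw_z\,p(s|z)$ for all $s$. Define
\[
T^\star(M):=\Big(\sup_{w\in\Omega(M)}I(M,w)\Big)^{-1},
\]
except that $T^\star(M):=\infty$ along a trajectory when $M$ is not communicating.

\begin{theorem}[Exact sample complexity]\label{th:cost}
The following holds in either protocol.
\begin{enumerate}
\item Every family of $\delta$-PC algorithms, even with sampling rules depending on $\delta$, satisfies $\liminf_{\delta\to0}\EE_M[\tau_\delta]/\log(1/\delta)\ge T^\star(M)$ for all $M\in\cM$.
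\item There are $\delta$-PC algorithms, sharing one sampling rule, with $\EE_M[\tau_\delta]/\log(1/\delta)\to T^\star(M)$ for all $M\in\cM$.
\item With a generative model, $T^\star(M)<\infty$ if and only if $M$ has a strict policy. Along a trajectory, $T^\star(M)<\infty$ if and only if $M$ is communicating and has a unique Bellman optimal policy.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cost}. Although \eqref{eq:I} only involves gain optimality in ergodic models, it gives the cost of Blackwell optimality in multichain ones. Along a trajectory, communication turns out to be necessary for a logarithmic cost.

\section{OBSTRUCTIONS TO STOPPING}\label{sec:neg}

\subsection{Only Stable Policies Can Be Returned}

Say that $\pi$ is \textbf{stable} at $M$ if it is gain optimal in all positive models of some open $d$-ball around $M$. By Lemma~\ref{lem:restart}, it is then Blackwell optimal in \emph{all} models of that ball. Let $\cU_\pi$ be the set of models at which $\pi$ is not stable. This set is closed, and membership in it depends only on $(r,p)$.

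\begin{lemma}\label{lem:unstable}
Let $M\in\cU_\pi$. For every $c<1$ there is a positive model $M'$, with mean rewards in $(0,1)$, such that $\pi\notin\Pi^\star_{-1}(M')$ and $M'(z)\ge cM(z)$ for all $z$. Consequently, every $\delta$-PC algorithm satisfies $\PP_M(\tau<\infty,\ \hat\pi_\tau=\pi)\le\delta$.
\end{lemma}

\begin{proof}
There are positive models $M_j$ with $d(M_j,M)\to0$ in which $\pi$ is not gain optimal. Gains are continuous in the rewards, so we may assume that $r_j(z)\in(0,1)$. Optimality depends only on the mean rewards. We may therefore replace $\nu_j(z)$ by the mixture of $\nu(z)$ with a point mass at $0$ or $1$ that has mean $r_j(z)$. The weight of the point mass tends to $0$, and $p_j\to p$, so $M_j(z)\ge cM(z)$ for large $j$.

By \eqref{eq:dom}, $c^T\PP_M(\tau\le T,\ \hat\pi_\tau=\pi)\le\delta$. Let $c\to1$, then $T\to\infty$.
\end{proof}

If no policy is stable at $M$, then $\PP_M(\tau<\infty)\le|\Pi|\delta$. So a non-degenerate model has a stable policy.

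\subsection{Stable Policies Are Strict}

\begin{proposition}\label{prop:nec}
If $\pi$ is stable at $M$, then it is strict in $M$.
\end{proposition}

\begin{proof}
To \emph{nudge a pair} $z$ toward a set of states is to mix $p(z)$, with a small weight $\eta>0$, with a point mass in that set. To \emph{nudge the rewards} toward $f:\cZ\to\{0,1\}$ is to replace $r$ by $(1-\eta)r+\eta f$. Stability is an open condition, so $\pi$ remains stable, hence Blackwell optimal, after finitely many small enough nudges.

\emph{One recurrent class.} Suppose that a deviation $z=(s,a)$ has $\Delta_0^\pi(z)\le0$. After nudging the rewards toward $\one_z$, this gap is negative. Since $g^\pi$ is constant, the gap is the limit of $v_\gamma^\pi(s)-r(z)-\gamma p(z)v^\pi_\gamma$ as $\gamma\to1$. By (F3), this contradicts Blackwell optimality. So $\pi$ is of type I.

\emph{At most two classes, with distinct gains.} Now let $\pi$ have recurrent classes $C_1,\dots,C_k$ with $k\ge2$ and gains $g_1\ge\dots\ge g_k$. Let $\psi(y)$ be the probability of absorption in $C_2$ from $y$. Fix a deviation $z=(s,a)$. Nudging $z$ does not change the chain of $\pi$. By nudging it toward $C_1$ or $C_2$ if needed, we may assume that
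\[
x:=\psi(s)-p(z)\psi\ne0 .
\]
If $k=2$, then $\Delta^\pi_{-1}(z)=(g_2-g_1)x$. If moreover $g_1=g_2$, nudging the rewards toward $\one_{C_1}$ or $\one_{C_2}$ gives this gap either sign, which contradicts (F1).

If $k\ge3$, nudge the rewards toward $\one_{C_1}$ and then toward $1-\one_{C_k}$, so that $g_1>g_2>g_k$. Choose $j\in\{1,k\}$ with $(g_2-g_j)x<0$. In each class other than $C_2$ and $C_j$, nudge one pair played by $\pi$ toward $C_j$. Only $C_2$ and $C_j$ remain recurrent, and $\psi$ is unchanged. Hence $g^\pi=g_j+(g_2-g_j)\psi$ and $\Delta^\pi_{-1}(z)=(g_2-g_j)x<0$, which again contradicts (F1).

\emph{The conditions on deviations.} We are left with two classes $C_\pm$ with gains $g_+>g_-$. Let $\phi$ be the probability of absorption in $C_+$, so that $g^\pi=g_-+(g_+-g_-)\phi$. In any model where $\pi$ is stable and has this structure, every deviation $z=(s,a)$ satisfies
\begin{equation}\label{eq:tie}
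p(z)\phi<\phi(s)\qquad\text{or}\qquad p(z)\phi=\phi(s)=1 .
\end{equation}
Indeed, (F1) gives $p(z)\phi\le\phi(s)$, and an equality below $1$ would violate (F1) after nudging $z$ toward $C_+$. The first case of \eqref{eq:tie} is condition (a). In the second case, nudge the pair $(s,\pi(s))$ toward $C_-$.

Suppose that $s\notin C_+$. Then $s$ is transient, so the classes and their gains are unchanged. The new absorption probability satisfies $\phi'(s)<1$. From a state $y$ with $\phi(y)=1$, the new chain can reach $C_-$ only through $s$, so $\phi'(y)\ge\phi'(s)$. Thus $p(z)\phi'\ge\phi'(s)$, which contradicts \eqref{eq:tie} in the new model.

So $s\in C_+$. Since $p(z)\phi=1$, the state $s$ is recurrent under $\pi_z$. The nudge does not affect $\pi_z$, but it makes $\pi$ unichain with gain $g_-$. If $g^{\pi_z}(s)\ge g_-$, a further nudge of the rewards toward $\one_z$ gives $g^{\pi_z}(s)>g^\pi(s)$, which is impossible. Hence (b) holds.
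\end{proof}

This proves necessity in Theorem~\ref{th:char}(1).

\subsection{What a Trajectory Has to Visit}

Call two actions at the same state \emph{twins} if they have the same law. A policy that plays one of two twins is not strict. Indeed, the other twin $z$ has zero gaps and $g^{\pi_z}=g^\pi$, which excludes (I), (a) and (b).

\begin{lemma}[One unknown pair is enough]\label{lem:free}
Let $z=(s,a)$. Suppose that $|\cA(s)|\ge2$, or that some closed set of $M$ does not contain $s$. Then for every $\pi$, some model of $\cU_\pi$ agrees with $M$ at all pairs other than $z$.
\end{lemma}

\begin{proof}
If $|\cA(s)|\ge2$, make $a$ a twin of $\pi(s)$ when $a\ne\pi(s)$, and a twin of another action when $a=\pi(s)$. Otherwise $\pi$ plays $z$ and has a recurrent class in the closed set. Make $s$ absorbing, with mean reward equal to the gain of that class, so that $\pi$ has two classes of equal gain. In both cases $\pi$ is not strict, hence not stable by Proposition~\ref{prop:nec}.
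\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{th:char}(2)]
Take an algorithm as in Definition~\ref{def:nd}, and run its sampling rule forever. Let $B$ be the event that pairs of $\cY$ are played at most $m$ times in total. Suppose that each $\cU_\pi$ contains a model related to $M$ as in \eqref{eq:dom}, with $c^m>0$. Lemma~\ref{lem:unstable} then gives $c^m\PP_M(B,\ \tau_\delta\le T,\ \hat\pi_{\tau_\delta}=\pi)\le\delta$ for all $T$ and $\pi$. Letting $T\to\infty$, summing over $\pi$ and letting $\delta\to0$, we get $\PP_M(B)=0$. We use this twice.
\begin{itemize}
\item[(i)] \emph{A state $s$ with several actions is almost surely visited infinitely often.} Let $\cY$ be the pairs at $s$. Give all of them the average of their reward laws and the average of their transition laws. They become twins, so no policy is stable. We can take $c=|\cA(s)|^{-2}$ and any $m$.
\item[(ii)] \emph{A pair $z$ as in Lemma~\ref{lem:free} is almost surely played.} Take $\cY=\{z\}$ and $c=m=0$.
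\end{itemize}
If a state is visited with positive probability, then each of its actions is played with positive probability: this is clear for a single action, and follows from (ii) otherwise. By induction, every state reachable from $s_0$ is visited with positive probability.

Let $K$ be a minimal closed set reachable from $s_0$. Then $M$ is communicating on $K$. The trajectory enters $K$ with positive probability and then stays there, so by (i), $K$ contains every state with several actions. Such a state exists, so (i) also shows that $K$ is entered almost surely. By (ii), every state outside $K$ is almost surely visited, necessarily before $K$ is entered. So $M$ is almost communicating.

In particular, its optimal gain is constant. Its stable policy is gain optimal and strict, and must therefore be of type I.
\end{proof}

\section{MDPS WITH A STRICT POLICY}\label{sec:pos}

\subsection{A Radius of Stability}

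Let $\pi$ be strict in $M$. Its \textbf{margin} $\theta\in(0,1]$ is defined as follows. For type I, it is the minimum of $1$ and of the gaps $\Delta^\pi_0(z)$ of the deviations. For type II, it is the minimum of $g_+-g_-$, of $\Delta^\pi_{-1}(z)$ over deviations satisfying (a), and of $g_--g^{\pi_z}(s)$ over those satisfying (b).

An \emph{anchor set} consists of one state from each recurrent class of $\pi$. Let $L\ge1$ be the maximum, over anchor sets and initial states, of the expected first positive time at which the chain of $\pi$ is in the anchor set. Define
\[
\beta(M):=\frac{\theta}{120L^3}.
\]

\begin{proposition}\label{prop:suf}
If $\pi$ is strict in $M$, then $\Pi^\star_\infty(M')=\{\pi\}$ for every $M'\in\cM$ with $d(M,M')<\beta(M)$.
\end{proposition}

The proof is in Appendix~\ref{app:radius}. For type II, the bias of $\pi$ is unbounded near $M$, so no continuity argument applies. We show instead that the bias can diverge in only one direction, that of the probability of absorption in $C_+$. This direction increases the gaps in case (a) and cannot decrease them in case (b).

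By Propositions~\ref{prop:nec} and~\ref{prop:suf}, \emph{stable and strict are the same property}, and at most one policy has it.

\begin{corollary}\label{cor:comm}
A communicating model has a strict policy if and only if it has a unique Bellman optimal policy. The strict policy is then of type I.
\end{corollary}

\begin{proof}
A strict policy is gain optimal, so it has constant gain and is of type I. For communicating models, \citet[Section~5.1]{BT} prove that a policy of type I is the unique Bellman optimal policy, and that a unique Bellman optimal policy $\pi$ is unichain. It remains to exclude a deviation $z$ with $\Delta^\pi_0(z)=0$. Nudging the rewards toward $\one_z$ makes this gap negative, so some fixed $\pi'\ne\pi$ is Bellman optimal along a sequence $\eta\to0$. In a communicating model, this means that $g^{\pi'}$ is constant and $\Delta_0^{\pi'}\ge0$. These conditions are closed in $r$, so $\pi'$ is Bellman optimal in $M$, a contradiction.
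\end{proof}

\subsection{Stopping Rules}\label{sec:stop}

We now prove sufficiency in Theorem~\ref{th:char}. The algorithm samples pairs uniformly with a generative model, and actions uniformly along a trajectory. It recommends a $\gamma_t$-optimal policy $\hat\pi_t$ of $\hat M_t$, where $1-\gamma_t=1/\log(t+3)$.

\paragraph{The recommendation.}
Suppose that $M$ is almost communicating, or that we have a generative model and set $K=\cS$. Almost surely, the counts of pairs in $K$ grow linearly, and the other pairs are played finitely often. So $d(\hat M_t,M_\infty)=O(t^{-1/3})$ for a random model $M_\infty$ that agrees with $M$ on $K$. The $\gamma_t$-discounted values of any policy in $\hat M_t$ and $M_\infty$ then differ by at most $2d(\hat M_t,M_\infty)/(1-\gamma_t)^2=O(t^{-1/4})$.

By (F3), the loss of a policy outside $\Pi^\star_\infty(M_\infty)$ is, at some state and for $\gamma$ near $1$, a nonzero rational function of $\gamma$. At $\gamma_t$ it is thus at least a negative power of $\log t$. Therefore $\hat\pi_t\in\Pi^\star_\infty(M_\infty)$ for all large $t$, almost surely. When $K=\cS$, this gives the consistency announced after Definition~\ref{def:nd}.

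\paragraph{Confidence radii.}
Let $\xi_0:=\infty$ and
\[
\xi_m:=\sqrt{\frac2m\log\frac{2^{|\cS|+2}|\cZ|\,m(m+1)}{\delta}} .
\]
By Hoeffding's inequality, applied to the reward and to each set of next states, $m$ samples of a pair give an error larger than $x$ with probability at most $2^{|\cS|+1}e^{-mx^2/2}$. So in every model, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:conf}
\max\{|\hat r_t(z)-r(z)|,\ \|\hat p_t(z)-p(z)\|_1\}\le\xi_{N_t(z)}\qquad\text{for all }z
\end{equation}
holds at all times $t$.

\paragraph{Generative model, or communicating $M$.}
Stop at
\[
\tau_\delta:=\inf\Big\{t:\ \hat\pi_t\text{ is strict in }\hat M_t\ \text{ and }\ \max_z\xi_{N_t(z)}<\beta(\hat M_t)\Big\}.
\]
This test only requires polynomially many linear systems, as there are at most $|\cS|^2$ anchor sets. By \eqref{eq:conf} and Proposition~\ref{prop:suf} applied at $\hat M_t$, it is $\delta$-PC on $\cM$.

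Let $\pi$ be strict in $M$. Almost surely, $\hat\pi_t=\pi$ for large $t$, and $\hat p_t$ eventually has the same support as $p$. The support determines the recurrent classes and the deviations with $p(z)\phi=\phi(s)=1$. For a fixed support, gains, biases and hitting times are continuous. So $\pi$ is eventually strict in $\hat M_t$, and $\beta(\hat M_t)\to\beta(M)>0$. The radii tend to $0$, so $\tau_\delta<\infty$.

\paragraph{Almost communicating $M$.}
States outside $K$ are seen only finitely often. We use that an observed transition cannot be too unlikely. By a union bound, in every model and with probability at least $1-\delta/2$,
\begin{equation}\label{eq:seen}
p(Y_t|Z_t)\ge\frac{\delta}{2|\cS|\,t(t+1)}
\end{equation}
holds at all times $t$. Let $\mathcal C_t$ be the set of parameters $(r,p)$ that satisfy \eqref{eq:conf} and \eqref{eq:seen} at all times up to $t$. Stop when $\hat\pi_t$ is stable at every point of $\mathcal C_t$. This rule is $\delta$-PC on $\cM$.

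Let $\pi$ be of type I in $M$. All its deviations are in $K$. So $\pi$ is of type I in every model that has the parameters of $M$ on $K$ and in which all states lead to $K$. Almost surely, the observed trajectory passes through all states outside $K$ and then enters $K$. Hence $M_\infty$ and all points of $\bigcap_t\mathcal C_t$ are such models. It follows that $\hat\pi_t=\pi$ for large $t$, and that the decreasing compact sets $\mathcal C_t\cap\cU_\pi$ have empty intersection. They are thus eventually empty, and the algorithm stops. This completes the proof of Theorem~\ref{th:char}.\qed

\section{CONCLUSION}

An optimal policy can be certified only if it has at most two recurrent classes, and only one along a trajectory. The order of optimality affects neither the set of correct algorithms nor their cost.

Two questions remain. The algorithm that attains $T^\star$ solves the non-convex problem \eqref{eq:I}, and we do not know how to reach this constant in polynomial time. Also, along a trajectory in an almost communicating model with $K\neq\cS$, we show that the cost grows faster than $\log(1/\delta)$, but we do not determine its rate.

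\begin{thebibliography}{99}\small

\bibitem[Agrawal et~al.(2021)]{AKJ}
S.~Agrawal, W.~M. Koolen and S.~Juneja. Optimal best-arm identification methods for tail-risk measures. \emph{NeurIPS}, 2021.

\bibitem[Al~Marjani et~al.(2021)]{AGP}
A.~Al~Marjani, A.~Garivier and A.~Proutiere. Navigating to the best policy in Markov decision processes. \emph{NeurIPS}, 2021.

\bibitem[Al~Marjani and Proutiere(2021)]{AP}
A.~Al~Marjani and A.~Proutiere. Adaptive sampling for best policy identification in Markov decision processes. \emph{ICML}, 2021.

\bibitem[Alur et~al.(2022)]{Alur}
R.~Alur, S.~Bansal, O.~Bastani and K.~Jothimurugan. A framework for transforming specifications in reinforcement learning. In \emph{Principles of Systems Design}. Springer, 2022.

\bibitem[Avrachenkov et~al.(2013)]{AFH}
K.~Avrachenkov, J.~Filar and P.~Howlett. \emph{Analytic Perturbation Theory and Its Applications}. SIAM, 2013.

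\bibitem[Blackwell(1962)]{Bla}
D.~Blackwell. Discrete dynamic programming. \emph{Ann. Math. Statist.}, 33, 1962.

\bibitem[Boone and Gaujal(2023)]{BG}
V.~Boone and B.~Gaujal. Identification of Blackwell optimal policies for deterministic MDPs. \emph{AISTATS}, 2023.

\bibitem[Boone and Tuynman(2026)]{BT}
V.~Boone and A.~Tuynman. Towards Blackwell optimality: Bellman optimality is all you can get. \emph{AISTATS}, PMLR 300:1819--1827, 2026. arXiv:2510.13476.

\bibitem[Chernoff(1959)]{Che}
H.~Chernoff. Sequential design of experiments. \emph{Ann. Math. Statist.}, 30, 1959.

\bibitem[Cover and Ordentlich(1996)]{CO}
T.~Cover and E.~Ordentlich. Universal portfolios with side information. \emph{IEEE Trans. Inf. Theory}, 42, 1996.

\bibitem[Garivier and Kaufmann(2016)]{GK}
A.~Garivier and E.~Kaufmann. Optimal best arm identification with fixed confidence. \emph{COLT}, 2016.

\bibitem[Grand-Cl\'ement and Petrik(2023)]{GP}
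J.~Grand-Cl\'ement and M.~Petrik. Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor. \emph{NeurIPS}, 2023.

\bibitem[Honda and Takemura(2010)]{HT}
J.~Honda and A.~Takemura. An asymptotically optimal bandit algorithm for bounded support models. \emph{COLT}, 2010.

\bibitem[Kaufmann et~al.(2016)]{KCG}
E.~Kaufmann, O.~Capp\'e and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17, 2016.

\bibitem[Kone and Jamieson(2026)]{KJ}
C.~Kone and K.~Jamieson. Optimal posterior sampling for policy identification in tabular Markov decision processes. \emph{AISTATS}, 2026. arXiv:2605.03921.

\bibitem[Orabona and Jun(2024)]{OJ}
F.~Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. \emph{IEEE Trans. Inf. Theory}, 70, 2024.

\bibitem[Puterman(1994)]{Put}
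M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.

\bibitem[Tuynman et~al.(2024)]{TDK}
A.~Tuynman, R.~Degenne and E.~Kaufmann. Finding good policies in average-reward Markov decision processes without prior knowledge. \emph{NeurIPS}, 2024.

\bibitem[Wang(2026)]{Wang}
T.~Wang. Average-reward policy identification from a single continuing trajectory. arXiv:2610.20486, 2026.

\bibitem[Yang et~al.(2022)]{Yang}
C.~Yang, M.~Littman and M.~Carbin. On the (in)tractability of reinforcement learning for LTL objectives. \emph{IJCAI}, 2022.

\bibitem[Zurek and Chen(2026)]{ZC}
M.~Zurek and Y.~Chen. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

\end{thebibliography}

\appendix

\section{PERTURBED STRICT POLICIES AND PROOF OF PROPOSITION~\ref{prop:suf}}\label{app:radius}

The ball is open. So by Lemma~\ref{lem:restart} and (F2), it suffices to show that $\Delta_0^\pi(z;M')>0$ for every deviation $z=(s,a)$ when $M'$ is positive and $d:=d(M,M')<\beta(M)$. Primes denote quantities of $M'$. We drop the superscript $\pi$ on gains, biases and gaps. Norms are sup norms and the induced matrix norm. Put
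\[
\eps:=L^2d,\qquad\text{so that}\qquad d\le Ld\le\eps<\frac{\theta}{120L}.
\]

\subsection{Decomposition at the Anchors}

Fix an anchor set $A$ of $\pi$ in $M$. Let $P$ and $r^\pi$ be the transition matrix and reward vector of $\pi$. Let $Q$ be $P$ with the columns of $A$ set to zero, and define
\[
F:=(\mathrm{Id}-Q)^{-1},\qquad \ell:=F\one,\qquad \rho:=Fr^\pi .
\]
Thus $\ell$ and $\rho$ are the expected time and reward until the next visit to $A$, and $\|F\|\le L$. Since $\|Q'-Q\|\le d\le1/(2L)$, we have $\|F'\|\le2L$. Also $F'-F=F'(Q'-Q)F$ has norm at most $2\eps$. Hence
\begin{equation}\label{eq:pert}
\|\ell'-\ell\|\le2\eps,\qquad\|\rho'-\rho\|\le3\eps,\qquad 0\le\rho'\le\ell',\qquad 1\le\ell'\le2L .
\end{equation}
For an anchor $c$, the renewal-reward formula gives $\rho(c)=g(c)\ell(c)$. So $g'_c:=\rho'(c)/\ell'(c)$ satisfies
\begin{equation}\label{eq:ratio}
|g'_c-g(c)|\le|\rho'(c)-g(c)\ell'(c)|\le5\eps .
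\end{equation}
In $M'$ the gain of $\pi$ is a scalar $g'\in[0,1]$. Separating the columns of $A$ in the Poisson equation $h'=(r')^{\pi}-g'\one+P'h'$ gives
\begin{equation}\label{eq:dec}
h'=b'+\sum_{c\in A}h'(c)\,F'P'e_c,\qquad b':=\rho'-g'\ell',\qquad\|b'\|\le2L,
\end{equation}
where $e_c$ is the indicator vector of $c$. Adding a constant to a bias changes neither this equation nor the gaps.

\subsection{Type I}

Here $A=\{c\}$. Normalize $h(c)=h'(c)=0$. Then \eqref{eq:dec} reads $h'=\rho'-g'\ell'$, and evaluating it at $c$ gives $g'=g'_c$. Likewise $h=\rho-g\ell$, so $\|h\|\le L$. By \eqref{eq:pert} and \eqref{eq:ratio}, $\|h'-h\|\le3\eps+2\eps+5L\eps\le10L\eps$. Therefore
\[
|\Delta'_0(z)-\Delta_0(z)|\le|g'-g|+2\|h'-h\|+d+d\|h\|\le27L\eps<\theta,
\]
and $\Delta'_0(z)>0$.

\subsection{Type II}

Here $A=\{c_+,c_-\}$ with $c_\pm\in C_\pm$. Let $G:=g_+-g_-$, so that $\theta\le G\le1$. The vector $\phi:=FPe_{c_+}$ gives the probability that the next anchor visited is $c_+$. In $M$, this is the probability of absorption in $C_+$. Its analogue $\phi'$ takes values in $[0,1]$, and $\|\phi'-\phi\|\le3\eps$.

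Normalize $h'(c_-)=0$ and let $\Lambda:=h'(c_+)$. Then \eqref{eq:dec} reads $h'=b'+\Lambda\phi'$. Evaluating it at the two anchors gives
\begin{equation}\label{eq:anchors}
\Lambda\,\frac{1-\phi'(c_+)}{\ell'(c_+)}=g'_{c_+}-g',\qquad\quad
\Lambda\,\frac{\phi'(c_-)}{\ell'(c_-)}=g'-g'_{c_-}.
\end{equation}
Both fractions lie in $[0,3\eps]$, because $\phi(c_+)=1$ and $\phi(c_-)=0$. By \eqref{eq:ratio}, the right-hand sides add up to at least $G-10\eps\ge G/2$. It follows that $\eps>0$ and
\begin{equation}\label{eq:Lambda}
\Lambda\ge\frac{G}{12\eps}>0,\qquad\quad g'\ge g'_{c_-}\ge g_--5\eps,
\end{equation}
where the bound on $g'$ uses $\Lambda>0$ in the second identity of \eqref{eq:anchors}.

\paragraph{Case (a).}
We have $\phi(s)-p(z)\phi=\Delta_{-1}(z)/G\ge\theta/G$. Hence $\phi'(s)-p'(z)\phi'\ge\theta/G-7\eps\ge\theta/(2G)$. By \eqref{eq:Lambda},
\[
\Delta'_0(z)=g'-r'(z)+b'(s)-p'(z)b'+\Lambda\big(\phi'(s)-p'(z)\phi'\big)\ge-5L+\frac{\theta}{24\eps}>0 .
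\]

\paragraph{Case (b).}
The anchor set was arbitrary, so we may take $c_+=s$. Write $v^\circ$ for the vector $v$ with its entries on $A$ set to zero, and let
\[
\tilde\ell:=1+p(z)\ell^\circ,\qquad\tilde\rho:=r(z)+p(z)\rho^\circ .
\]
Since $p(z)\phi=1$, these are the expected length and reward in $M$ of an excursion of $\pi_z$ from $s$ to $s$. So $\tilde\rho=g^{\pi_z}(s)\tilde\ell$. By \eqref{eq:pert}, $|\tilde\ell'-\tilde\ell|\le3\eps$ and $|\tilde\rho'-\tilde\rho|\le5\eps$. As $\tilde\ell'\ge1$, \eqref{eq:Lambda} yields
\[
\tilde\rho'/\tilde\ell'\le g^{\pi_z}(s)+8\eps\le g_--\theta+8\eps<g_--5\eps\le g' .
\]
Finally, $\Lambda>0$ and $\phi'\le1$ give $h'\le\Lambda\one+(b')^\circ$ at every state, anchors included. Therefore
\[
\Delta_0'(z)=g'+\Lambda-r'(z)-p'(z)h'\ge g'\tilde\ell'-\tilde\rho'>0 .
\]
This proves Proposition~\ref{prop:suf}.\qed

\section{SAMPLE COMPLEXITY AND PROOF OF THEOREM~\ref{th:cost}}\label{app:cost}

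\subsection{Tools}

For a law $\nu$ on $[0,1]$, let $\cK(\nu,x)$ be the infimum of $\KL(\nu\|\nu')$ over laws $\nu'$ on $[0,1]$ with mean $x$. We use three known results.
\begin{itemize}
\item[(T1)] \citep{HT} For $x\in(0,1)$,
\[
\cK(\nu,x)=\max_{b\in[0,1]}\int\log\Big(b\,\frac yx+(1-b)\frac{1-y}{1-x}\Big)\,\nu(\mathrm dy).
\]
Their duality formula covers $x$ above the mean of $\nu$. The other case follows by the symmetry $y\mapsto1-y$.
\item[(T2)] \citep{CO} For $x_1,\dots,x_k\in\mathbb R_+^m$,
\[
\max_b\prod_{i}\langle b,x_i\rangle\le(k+1)^{m-1}\int\prod_i\langle b,x_i\rangle\,\mathrm db,
\]
where $b$ ranges over the probability simplex of $\mathbb R^m$ and $\mathrm db$ is the uniform probability on it.
\item[(T3)] (Chain rule and data processing; see \citealp{KCG,AGP}.) For a bounded stopping time $\sigma$ and an event $D$ determined at time $\sigma$,
\[
\sum_z\EE_M[N_\sigma(z)]\,\KL(M(z)\|M'(z))\ge\PP_M(D)\log\frac1{\PP_{M'}(D)}-\log2 .
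\]
\end{itemize}

Give $\cM$ the topology of weak convergence, for which it is compact.

\begin{lemma}\label{lem:I}
The infimum defining $I_\pi$ is unchanged if taken over $\cU_\pi$. The function $I_\pi$ is finite and continuous on $\cM\times\Sigma$. In $w$, it is nondecreasing, positively homogeneous and superadditive.
\end{lemma}

\begin{proof}
The models in \eqref{eq:I} belong to $\cU_\pi$. Conversely, Lemma~\ref{lem:unstable} replaces any model of $\cU_\pi$ by one of them, with means in $(0,1)$, while adding at most $\log(1/c)$ to each divergence. This proves the first claim, and shows that
\[
I_\pi(M,w)=\inf_{(r',p')}\sum_zw_z\big[\cK(\nu(z),r'(z))+\KL(p(z)\|p'(z))\big],
\]
where the infimum is over $r'\in(0,1)^{\cZ}$ and positive $p'$ for which $\pi$ is not gain optimal. Such parameters exist because $|\Pi|\ge2$.

The integrand in (T1) is upper semicontinuous in $(b,y)$ and bounded above. So the integral is upper semicontinuous in $(b,\nu)$, and $\cK(\cdot,x)$ is finite and upper semicontinuous. Hence $I_\pi$ is finite and upper semicontinuous. It is also lower semicontinuous, because $\KL$ is jointly lower semicontinuous and $\cU_\pi$ is compact. The last claims hold for any infimum of nonnegative linear functions of $w$.
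\end{proof}

\paragraph{Proof of statement 3.}
If $\pi$ is not strict in $M$, then $M\in\cU_\pi$ and $I_\pi(M,\cdot)=0$. If $\pi$ is strict, then $d(M,M')\ge\beta(M)$ on $\cU_\pi$, and Pinsker's inequality gives $I_\pi(M,w)\ge\frac12\beta(M)^2\min_zw_z$. With a generative model, or when $M$ is communicating, $\Omega(M)$ contains a positive vector. We conclude by Corollary~\ref{cor:comm}.

\subsection{The Lower Bound}

Assume that the limit inferior is finite, and restrict to a sequence $\delta\to0$ that attains it and has $\EE_M[\tau_\delta]<\infty$. Then $\tau_\delta$ is almost surely finite. By Lemma~\ref{lem:unstable}, $M$ has a stable policy $\pi$. As this policy is unique, the same lemma gives $\PP_M(\hat\pi_{\tau_\delta}=\pi)\ge1-|\Pi|\delta$.

Apply (T3) with $M'\in\cU_\pi$, $\sigma=\tau_\delta\wedge T$ and $D=\{\tau_\delta\le T,\ \hat\pi_{\tau_\delta}=\pi\}$, for which $\PP_{M'}(D)\le\delta$. Letting $T\to\infty$ and setting $w_\delta:=\EE_M[N_{\tau_\delta}]/\EE_M[\tau_\delta]$, we get
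\begin{equation}\label{eq:lb}
\EE_M[\tau_\delta]\;I_\pi(M,w_\delta)\ge(1-|\Pi|\delta)\log(1/\delta)-\log2 .
\end{equation}
Since $I_\pi$ is bounded on $\cM\times\Sigma$, we have $\EE_M[\tau_\delta]\to\infty$. Pass to a subsequence on which $w_\delta\to w$. Along a trajectory, the numbers of arrivals at and departures from a state differ by at most one, so $w\in\Omega(M)$. Continuity and \eqref{eq:lb} now give statement 1, except for a non-communicating $M$ along a trajectory.

In that case, let $K\ne\cS$ be a minimal closed set reachable from $s_0$. If $s_0\in K$, let $z$ be any pair at a state outside $K$; it is never played. Otherwise, choose such a pair with $p(K|z)>0$; it is played at most $1/p(K|z)$ times in expectation. Either way $w_z=0$, so $I_\pi(M,w)=0$ by Lemma~\ref{lem:free}. Then \eqref{eq:lb} contradicts the finiteness of the limit inferior.

\subsection{The Stopping Rule}

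Stop at
\[
\tau_\delta:=\inf\big\{t:\ I(\hat M_t,N_t)\ge\log(1/\delta)+|\cZ||\cS|\log(t+1)\big\},
\]
and return a policy $\pi$ that maximizes $I_\pi(\hat M_t,N_t)$. We show that this is $\delta$-PC for every sampling rule, using a mixture martingale as in \citet{AKJ} and \citet{OJ}.

Let $M$ be the true model. To a sample $(R,Y)$ of the pair $z$, associate the two vectors
\[
\Big(\frac{R}{r(z)},\frac{1-R}{1-r(z)}\Big)\in\mathbb R_+^2,\qquad\frac{e_Y}{p(Y|z)}\in\mathbb R_+^{\cS}.
\]
They are independent, and each coordinate has mean at most $1$. For each pair and each of the two kinds of vectors, form the integral in (T2) over the samples seen up to time $t$. The product $W_t$ of all these integrals is a nonnegative supermartingale with $W_0=1$. By (T1), (T2) and the multinomial maximum likelihood formula,
\begin{equation}\label{eq:mart}
\sum_zN_t(z)\big[\cK(\hat\nu_t(z),r(z))+\KL(\hat p_t(z)\|p(z))\big]\le\log W_t+|\cZ||\cS|\log(t+1).
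\end{equation}
If $r(z)\in\{0,1\}$, the reward is deterministic and its term vanishes, so we omit its factor from $W_t$.

If $\pi\notin\Pi^\star_\infty(M)$, then every model with parameters $(r,p)$ lies in $\cU_\pi$. So $I_\pi(\hat M_t,N_t)$ is at most the left-hand side of \eqref{eq:mart}. Returning such a policy therefore requires $W_t\ge1/\delta$ for some $t$. By Ville's inequality, this has probability at most $\delta$.

\subsection{The Sampling Rule}

A \emph{design} is a vector $\mu$ of positive weights on $\cZ$. To follow it is to draw the pair (with a generative model) or the action (along a trajectory) with probability proportional to its weight. Let $w^\mu(M)\in\Omega(M)$ be the resulting long-run frequencies. Along a trajectory, we define them only for communicating $M$.

The rule works in episodes $k=1,2,\dots$. Let $m_k:=\lceil\log(k+1)\rceil$ and $\mathcal D_k:=\{1,\dots,m_k\}^{\cZ}$. Let $\hat M^{(k)}$ be the empirical model at the start of episode $k$. In this episode:
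\begin{enumerate}
\item choose $\mu_k\in\mathcal D_k$ maximizing $I(\hat M^{(k)},w^\mu(\hat M^{(k)}))$, or the uniform design if these frequencies are undefined;
\item follow the uniform design for $|\cS|$ steps;
\item follow $\mu_k$ for $k$ steps, and let $f_k\in\Sigma$ be the empirical frequencies of these $k$ steps.
\end{enumerate}

In view of the lower bound, it remains to bound $\EE_M[\tau_\delta]$ when $T^\star(M)<\infty$. Let $\pi$ be the strict policy, so that $I(M,\cdot)=I_\pi(M,\cdot)$, and let $I^\star:=1/T^\star(M)$. Below, $c$ and $C$ are positive constants depending on $M$.

\paragraph{Good events.}
Let $\bar d\ge d$ be defined like $d$, with the Kolmogorov distance between reward laws in place of the difference of their means. Let $E_k$ be the event that
\begin{itemize}
\item[(i)] $\bar d(\hat M_t,M)\le k^{-1/4}$ at all times from the start of episode $k$ on, and
\item[(ii)] $\|f_k-w^{\mu_k}(M)\|_\infty\le k^{-1/4}$.
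\end{itemize}
We claim that $\PP_M(E_k^c)$ decays faster than any power of $k$.

The uniform steps of an episode play any given pair with conditional probability at least $c$. So, up to an exponentially small probability, all counts are at least $ck/2$ when episode $k$ starts. The Dvoretzky--Kiefer--Wolfowitz and Hoeffding inequalities bound the remaining probability that (i) fails by $C\sum_{m\ge ck/2}e^{-m/(2\sqrt k)}$, which has the claimed decay.

With a generative model, (ii) follows from Hoeffding's inequality. Along a trajectory, a design $\mu\in\mathcal D_k$ gives each action probability $\mu(a|s)\ge1/(|\cZ|m_k)$. Its expected hitting times in $M$ are therefore at most $B_k:=Cm_k^{|\cS|}$. So for each $z$, the Poisson equation
\begin{equation}\label{eq:poisson}
w^\mu_z(M)+h(s)=\sum_a\mu(a|s)\big[\one_z(s,a)+p(s,a)h\big]
\end{equation}
has a solution $h$ of span at most $B_k$. Summing it along the trajectory writes $k(f_k(z)-w^{\mu_k}_z(M))$ as a martingale with increments bounded by $B_k+1$, plus a term bounded by $B_k$. Since $B_k$ is polylogarithmic in $k$, Azuma's inequality proves the claim.

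\paragraph{The designs become optimal.}
Along a trajectory, $\hat M^{(k)}$ is communicating on $E_k$ when $k$ is large. Integrating \eqref{eq:poisson} against the stationary law of $\mu$ in $\hat M^{(k)}$ then gives
\[
\max_{\mu\in\mathcal D_k}\|w^\mu(\hat M^{(k)})-w^\mu(M)\|_\infty\le B_kk^{-1/4}\longrightarrow0 .
\]
With a generative model, this difference is zero.

Positive vectors are dense in $\Omega(M)$, and each positive $w\in\Omega(M)$ equals $w^\mu(M)$ for the design $\mu=w$. Moreover, $w^\mu(M)$ is continuous in $\mu$ and invariant under scaling. Hence $\max_{\mu\in\mathcal D_k}I(M,w^\mu(M))\to I^\star$.

Fix $\eps\in(0,I^\star/5)$. By uniform continuity (Lemma~\ref{lem:I}), there is a deterministic $k_1$ such that the following holds on $E_k$ for every $k\ge k_1$:
\begin{gather*}
\max_{\mu\in\mathcal D_k}I(M,w^\mu(M))\ge I^\star-\eps,\qquad
\max_{\mu\in\mathcal D_k}\big|I(\hat M^{(k)},w^\mu(\hat M^{(k)}))-I(M,w^\mu(M))\big|\le\eps,\\
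\big|I_\pi(\hat M_t,f_k)-I_\pi(M,w^{\mu_k}(M))\big|\le\eps\quad\text{at all times $t$ from the end of episode $k$ on.}
\end{gather*}
By the choice of $\mu_k$, it follows that $I_\pi(\hat M_t,f_k)\ge I^\star-4\eps$ at those times.

\paragraph{The stopping time.}
Episode $k$ ends at time $t_k=k(k+1)/2+k|\cS|$. Increase $k_1$ so that, for $k\ge k_1$,
\[
|\cZ||\cS|\log(t_k+1)\le\eps k^2/2\qquad\text{and}\qquad t_k\le(1+\eps)(k-1)^2/2 .
\]
Let $\kappa$ be the least $k\ge k_1$ such that $E_j$ holds for all $j\ge k$. It does not depend on $\delta$, and $\EE_M[\kappa^2]<\infty$ by the claim above. For $k\ge\kappa$ we have $N_{t_k}\ge\sum_{j=\kappa}^kjf_j$, so Lemma~\ref{lem:I} gives
\[
I(\hat M_{t_k},N_{t_k})\ge\sum_{j=\kappa}^kj\,I_\pi(\hat M_{t_k},f_j)\ge(I^\star-4\eps)\,\frac{k^2-\kappa^2}{2}.
\]
Let $k$ be the least positive integer with $(I^\star-5\eps)k^2/2\ge\log(1/\delta)+I^\star\kappa^2/2$. Then $k>\kappa$, and the stopping condition holds at time $t_k$. By minimality of $k$,
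\[
\tau_\delta\le t_k\le(1+\eps)\,\frac{\log(1/\delta)+I^\star\kappa^2/2}{I^\star-5\eps}.
\]
Take expectations, divide by $\log(1/\delta)$, and let $\delta\to0$, then $\eps\to0$. This gives
\[
\limsup_{\delta\to0}\frac{\EE_M[\tau_\delta]}{\log(1/\delta)}\le T^\star(M),
\]
and completes the proof of Theorem~\ref{th:cost}.\qed

\end{document}
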